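# How far from Pareto can the trimmed Hill outlier test be calibrated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya, Kallitsis and Stoev choose the trimming parameter of the Hill estimator by a sequential test, whose ratio statistics have an explicit joint law for Pareto data. We prove that the joint law of the last two ratios already forces an i.i.d. sample to be Pareto. Equivalently, the affine shape of any four consecutive order statistics characterizes the two-parameter exponential family, without regularity assumptions. We then study the original two-sided test, run over all of the top $k$ ranks, in the Hall class with parameter $\rho$. For its geometric levels we find the exact limit of the worst-case type I error, which is nominal if and only if $k=o(n^{\rho/(\rho+2)})$. A single smooth distribution shows that the exponent in their calibration theorem cannot be lowered. Finally, over all intermediate $k$ and all positive levels, the best uniform rate of the resulting estimator on clean data is $n^{-\rho/(2\rho+4)}$, whereas the minimax rate is $n^{-\rho/(2\rho+1)}$.

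## 1 Introduction

Inference on a heavy tail rests on a few large observations, so it matters which of them can be trusted. Let $X_1,\dots,X_n$ be positive i.i.d. variables with distribution $F$ and order statistics $X_{(1,n)}\le\dots\le X_{(n,n)}$. The distribution has tail index $\xi>0$ if
$$Q(t):=F^{-1}(1-1/t)=t^\xi L(t)$$
with $L$ slowly varying. Constant $L$ gives the Pareto model.

Put $Z_i=i\log(X_{(n-i+1,n)}/X_{(n-i,n)})$. The *trimmed Hill estimator* and the *ratio statistics* of Bhattacharya, Kallitsis and Stoev [3] can be written as
$$\widehat\xi_{j,k}=\frac{Z_{j+1}+\dots+Z_k}{k-j},\qquad T_{j,k}=\frac{Z_{j+2}+\dots+Z_k}{Z_{j+1}+\dots+Z_k}.$$
For Pareto data, the variables $V_j=T_{j,k}^{\,k-j-1}$, $0\le j\le k-2$, are i.i.d. uniform [3, Proposition 2.7]. Given levels $\alpha_j\in(0,1)$, their *weighted sequential test* rejects at $j$ when
$$V_j\notin(\alpha_j/2,\ 1-\alpha_j/2).$$
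Let $\widehat k_0=j+1$ for the largest rejected $j$, and $\widehat k_0=0$ if there is none. (Algorithm 1 of [3] returns $j$ instead, which does not affect our results on estimation.) The *adaptive trimmed Hill estimator* is $\widehat\xi_{\widehat k_0,k}$. For a nominal error $q\in(0,1)$ and a fixed $\beta>1$, the levels used in [3] are the *geometric levels*
$$\alpha_j=1-(1-q)^{c_k\beta^{k-j-1}},\qquad c_k^{-1}=\sum_{j=0}^{k-2}\beta^{k-j-1}.\tag{1.1}$$

Outside the Pareto model, Theorem 3.10 of [3] gives $\mathbb P(\widehat k_0>0)\to q$ under a second order condition with rate function $g$, provided $k^\delta g(n/k)$ converges for some $\delta\ge2$. Rate-optimal estimation calls for $\delta=1/2$, a gap noted in [3, Remark 3.11]. Bhattacharya and Beirlant [2] later obtained the limit law of a single ratio, with $j$ small relative to $k$, at $\delta=1/2$. That result does not control all ranks simultaneously. Both papers add noise to real data to break ties, and [2] reports a case in which two nearly equal values trigger the test. On clean data, the benchmark is the minimax rate of Hall and Welsh [6], attained adaptively up to an iterated logarithm in [4, 5].

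The converse of the exact distribution theory has two relatives. With a *known* threshold it becomes Dufour's conjecture on censored exponential samples. Leslie and van Eeden [8] proved that conjecture under light censoring, and Xu and Yang [9] proved it for at least five observed values. The threshold $X_{(n-k,n)}$ is random, however, so the logarithms have unknown location as well as unknown scale. The question is then one of reconstructing a type from an affine invariant statistic [7, 10]. The classical theorems of that kind, as we recall them, require complete samples of size at least six.

*In this paper* we determine how far these results of [3] extend.

- The exact law of the ratios extends to no other distribution once $k\ge3$ (Theorem 2.1). Four order statistics suffice for this conclusion.
- The condition $\delta\ge2$ cannot be weakened (Theorem 3.3). The obstruction is a birthday problem, and Theorem 3.1 gives its exact cost in the Hall class for geometric levels.
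- No intermediate $k$ and no positive levels make the adaptive estimator rate-optimal in the Hall class (Theorem 3.4).

Section 2 treats the Pareto regime and Section 3 general heavy tails. The longer proofs are in Section 4.

## 2 Exact Calibration and Masking: The Pareto Regime

### 2.1 Two Ratios Characterize the Model

**Theorem 2.1.** *Let $3\le k\le n-1$ and let $F$ be any distribution on $(0,\infty)$. Suppose $(T_{k-3,k},T_{k-2,k})$ is almost surely defined and has the same law as for Pareto data. Then $F$ is Pareto.*

See Section 4.2 for the proof.

**Remark 2.2.** Put $Y=\log X$ and $l=n-k$. The two ratios are a one-to-one function of the shape
$$\left(\frac{Y_{(l+1,n)}-Y_{(l,n)}}{Y_{(l+3,n)}-Y_{(l,n)}},\ \frac{Y_{(l+2,n)}-Y_{(l,n)}}{Y_{(l+3,n)}-Y_{(l,n)}}\right).\tag{2.1}$$
So the law of (2.1), for any one $n\ge4$ and $1\le l\le n-3$, characterizes the exponential location-scale family. The ratios that remain after trimming $k_0$ observations therefore have their Pareto law in no other i.i.d. model, as long as $k-k_0\ge3$. We do not know whether a single ratio would suffice.

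### 2.2 Masked Outliers

Trimming a known number $k_0=o(k)$ of outliers preserves the rate $k^{-1/2}$. The sequential test cannot match this, whatever its levels.

**Proposition 2.3.** *Let the data be Pareto, $1\le k_0<k$, and $\prod_j(1-\alpha_j)=1-q\ge1/2$. The top $k_0$ observations can be replaced by values above $X_{(n-k_0,n)}$ so that, with probability at least $1-q$, we have $\widehat k_0=0$ and*
$$\widehat\xi_{\widehat k_0,k}\ge\Big(1-\frac{k_0}{k}\Big)e^{\Lambda/k}\,\widehat\xi_{k_0,k},\qquad \Lambda:=\sum_{j<k_0}\log\frac1{\alpha_j}\ \ge\ k_0\log k_0 .$$

*Proof.* Choose $Z_{k_0},\dots,Z_1$ successively so that $V_j=\alpha_j$ for $j<k_0$. As $\alpha_j\le1/2$, these tests do not reject. The other $V_j$ are unchanged and all pass with probability at least $1-q$. Moreover,
$$k\,\widehat\xi_{0,k}=(k-k_0)\,\widehat\xi_{k_0,k}\prod_{j<k_0}T_{j,k}^{-1},\qquad T_{j,k}\le\alpha_j^{1/k}\quad(j<k_0).$$
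Finally $\sum_j\alpha_j\le\log2<1$, so the arithmetic-geometric mean inequality gives the bound on $\Lambda$. ∎

Thus, for $k_0=o(k)$, the rate $k^{-1/2}$ is lost once $k_0\log k_0\gg\sqrt k$. For the levels (1.1), $\Lambda$ is at least of order $k_0^2$, and the rate is lost once $k_0\gg k^{1/4}$.

## 3 The General Heavy Tailed Regime

From now on the data contain no outliers. Let $\mathcal D_\xi(B,\rho)$, with $B,\rho>0$, be the *Hall class* of continuous distributions on $(0,\infty)$ such that
$$|t^{-\xi}Q(t)-1|\le Bt^{-\rho},\qquad t>1.\tag{3.1}$$
Throughout this section $k\to\infty$, $k/n\to0$, and
$$\varepsilon_n:=(k/n)^\rho .$$

### 3.1 Worst-Case Type I Error

**Theorem 3.1** (exact size). *Use the levels (1.1), and suppose $k^2\varepsilon_n\to A\in[0,\infty]$. Then*
$$\sup_{F\in\mathcal D_\xi(B,\rho)}\mathbb P_F(\widehat k_0>0)\longrightarrow 1-(1-q)\exp\Big(-\frac{AB}{\xi(\rho+2)}\Big).$$

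The proofs of this and the next two theorems are in Section 4.3.

**Remark 3.2.** Condition (3.1) allows the logarithms of the data to be nearly rounded to a grid of mesh about $\varepsilon_n$. Among the top $k$ observations, about $k^2\varepsilon_n$ pairs then nearly coincide, and one such pair causes a rejection. By Theorem 3.1, applied along subsequences, the worst-case error tends to $q$ if and only if $k=o(n^{\rho/(\rho+2)})$.

### 3.2 Sharpness of the Calibration Theorem

The worst distribution in Theorem 3.1 changes with $n$. Theorem 3.10 of [3] instead concerns one fixed distribution satisfying a second order condition. For $\rho>0$ this condition reads
$$\sup_{x\ge1}\Big|\log\frac{L(tx)}{L(t)}-c\,g(t)\int_1^x v^{-\rho-1}dv\Big|=o(g(t)),\qquad t\to\infty,\tag{3.2}$$
with $g$ regularly varying of index $-\rho$.

**Theorem 3.3** (a smooth example). *For all $\xi,\rho>0$ there is a distribution with tail index $\xi$, having a positive $C^\infty$ density on a half-line and satisfying (3.2) with $g(t)=t^{-\rho}$ and $c=\rho$, for which the following holds. If $0<\delta<2$ and $k^\delta g(n/k)\to A\in(0,\infty)$, then the test with levels (1.1) satisfies*
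$$\widehat k_0/k\stackrel{\mathbb P}{\longrightarrow}1 .$$

So for every $\delta<2$ the type I error tends to one, and nearly all of the top $k$ observations are declared outliers.

### 3.3 Rate of the Adaptive Trimmed Hill Estimator

Fix $0<\xi_1<\xi_2$, let $\mathcal D=\bigcup_{\xi_1\le\xi\le\xi_2}\mathcal D_\xi(B,\rho)$, and set
$$r_n=\max\big\{k^{-1/2},\ \min(1,\sqrt{k\varepsilon_n})\big\}.$$

**Theorem 3.4** (exact rate).

*(i) There is $c>0$ such that, for any levels $\alpha_j\in(0,1)$, possibly depending on $n$,*
$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal D}\mathbb P_F\big(|\widehat\xi_{\widehat k_0,k}-\xi|\ge c\,r_n\big)\ge\tfrac13 .$$

*(ii) For the levels (1.1), if $k\varepsilon_n\to0$, then $\widehat\xi_{\widehat k_0,k}-\xi=O_{\mathbb P}(r_n)$ uniformly over $\mathcal D$.*

**Remark 3.5.** Comparing $k$ with $n^{\rho/(\rho+2)}$ shows that $r_n\ge n^{-\rho/(2\rho+4)}$ always. This order is attained at $k\asymp n^{\rho/(\rho+2)}$, where (ii) applies. For $\rho=1$ the best rate is thus $n^{-1/6}$, against the minimax rate $n^{-1/3}$. At $k\asymp n^{2\rho/(2\rho+1)}$, which is optimal for prescribed trimming [3, Theorem 3.3], we have $r_n=1$ eventually. There the adaptive estimator is not uniformly consistent.

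**Remark 3.6.** Theorems 3.1, 3.3 and 3.4 concern the two-sided test, run over all ranks on data without added noise. They make no claim about one-sided versions or the capped search of [2]. Proposition 2.3 does cover those two variants, since they reject less often.

## 4 Appendix

The letters $c,C$ denote positive constants that may change from line to line.

### 4.1 Auxiliary Lemmas

Let $s_1>\dots>s_n$ be an ordered standard exponential sample, and put $\varphi(s)=\log Q(e^s)$. We may take
$$Z_i=i\big(\varphi(s_i)-\varphi(s_{i+1})\big).$$
By Rényi's representation, the variables $E_i=i(s_i-s_{i+1})$ are i.i.d. standard exponential, and $(E_1,\dots,E_i)$ is independent of $(s_{i+1},\dots,s_n)$. With $s_*=\log(n/k)$ we have $s_{k+1}=s_*+O_{\mathbb P}(k^{-1/2})$.

**Lemma 4.1.** *There is $C_0$ such that, for large $n$, on the event $\{s_{k+1}>s_*-1\}$, every $\varphi$ obeying (3.1) satisfies*
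$$|Z_i-\xi E_i|\le C_0\,i\varepsilon_n\quad(i\le k),\qquad \Big|\sum_{i=j+1}^k(Z_i-\xi E_i)\Big|\le C_0\,k\varepsilon_n\quad(j<k).\tag{4.1}$$
*Also, consider the event that the test rejects at $j$ while $Z_{j+1}/\sum_{i=j+2}^kZ_i$ is within a factor $4$ of $E_{j+1}/\sum_{i=j+2}^kE_i$. Its probability is at most $3\alpha_j^{1/4}$.*

*Proof.* On the first event, $|\varphi(s_i)-\xi s_i|\le C\varepsilon_n$ for $i\le k+1$. This gives (4.1), using summation by parts for the sum.

Let $V_j^*$ be the uniform variable computed from the $E_i$. Since $1+4x\le(1+x)^4$, the second event implies $(V_j^*)^4\le V_j\le(V_j^*)^{1/4}$. Rejection then requires $V_j^*\le\alpha_j^{1/4}$ or $V_j^*\ge1-2\alpha_j$. ∎

Call an index $i$ *short* if $\xi E_i\le2C_0i\varepsilon_n$. This has probability at most $Ci\varepsilon_n$. For every other $i$, (4.1) gives $Z_i/(\xi E_i)\in[1/2,3/2]$. We also note that the levels (1.1) satisfy
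$$q\beta^{-k}/k\le\alpha_j\le C\beta^{-j}.\tag{4.2}$$

**Lemma 4.2.** *Let $\varphi$ be nondecreasing and left-continuous and obey (3.1). For $0<\eta<1$, the function $\varphi_\eta(s)=(1-\eta)\varphi(s)+\eta\xi s$ defines a member of $\mathcal D_\xi(B,\rho)$. Fix $n$, $k$, the levels and the points $s_i$. Suppose the values $Z_{k-M+1},\dots,Z_k$ computed from $\varphi$ include both a zero and a positive number. Then, for all small $\eta$, the test applied to $\varphi_\eta$ rejects at some $j\ge k-M$.*

*Proof.* The function $\varphi_\eta$ is strictly increasing, so its distribution is continuous. It lies between $\varphi(s)$ and $\xi s$, so it obeys (3.1). Let $i$ be the largest index such that exactly one of $Z_i,Z_k$ vanishes under $\varphi$. As $\eta\to0$, the ratio $T_{i-1,k}$ tends to $0$ or $1$. ∎

**Lemma 4.3.** *For a symmetric measurable relation on $n$ i.i.d. points, let $\lambda_n$ be the expected number of related pairs. Let $\pi(s)$ be the probability that an independent point is related to $s$. Then*
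$$|\mathbb P(\text{no related pair})-e^{-\lambda_n}|\le2n^3\,\mathbb E\pi^2 .$$

This is the Chen–Stein bound [1, Theorem 1], with two pairs declared neighbours when they intersect. In the notation there, $b_1,b_2\le n^3\mathbb E\pi^2$ and $b_3=0$.

### 4.2 Proofs for Section 2

We prove Theorem 2.1. Let $G$ be the distribution function of $Y=\log X$, with endpoints $x_-$ and $x_+$. It is continuous, since an atom would make all observations equal with positive probability. Put $l=n-k$ and $m=k-2$, both at least $1$.

#### 4.2.1 Analytic Continuation

Let $Y^-=\max(Y_1,\dots,Y_l)$ and $Y^+=\min(Y_{l+3},\dots,Y_n)$. Let $\nu$ be the law of $\theta=(a,b)=(Y^-,Y^+)$ restricted to $\{a<b\}$. Write
$$d=b-a,\qquad \Delta_\theta(u)=G(a+ud)-G(a).$$
For $u,v\in[0,1]$, the integral $\int\Delta_\theta(u)\Delta_\theta(v)\,d\nu$ is the probability that $Y_{l+1}$ and $Y_{l+2}$ fall between $Y^-$ and $Y^+$, at relative positions at most $u$ and $v$. Ranks are independent of order statistics, so this probability is determined by the law of (2.1).

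For the standard exponential law, $\Delta_\theta(u)=e^{-a}(1-e^{-ud})$, and under $\nu$ the variable $d$ is independent of $a$ with law $\mu(dt)=me^{-mt}dt$. After multiplying $\nu$ by a constant, the hypothesis therefore gives
$$\int\Delta_\theta(u)\Delta_\theta(v)\,d\nu=\int_0^\infty(1-e^{-ut})(1-e^{-vt})\,\mu(dt),\qquad u,v\in[0,1].$$

The functions $1-e^{-ut}$, $u\in[0,1]$, span a dense subspace of $L^2(\mu)$. Indeed, a function orthogonal to them has constant Laplace transform with respect to $\mu$, and that transform vanishes at infinity. As in the Karhunen–Loève theory of processes with a given covariance, there is thus a linear isometry $\mathcal I:L^2(\mu)\to L^2(\nu)$ with $\mathcal I(1-e^{-ut})=\Delta(u)$ for $u\in[0,1]$.

For complex $u$ with $\operatorname{Re}u>-m/2$, put $w=u/(m+u)$, so that
$$1-|w|^2=\frac{m(m+2\operatorname{Re}u)}{|m+u|^2}>0.$$
The Laguerre polynomials $L_j(mt)$ are orthonormal in $L^2(\mu)$, and $e^{-ut}=(1-w)\sum_jw^jL_j(mt)$. Let $\psi_j$ be their images under $\mathcal I$, and set
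$$\Psi^2=\sum_{j\ge0}\frac{|\psi_j|^2}{(j+1)(j+2)},\qquad\text{so that}\quad\int\Psi^2d\nu=1 .$$
Then $\widetilde\Delta_\theta(u)=\psi_0(\theta)-(1-w)\sum_jw^j\psi_j(\theta)$ is a version of $\mathcal I(1-e^{-ut})$. It is analytic in $u$ whenever $\Psi(\theta)<\infty$, and by Cauchy–Schwarz,
$$|\widetilde\Delta_\theta(u)|\le5\,\Psi(\theta)(1-|w|^2)^{-3/2}.\tag{4.3}$$

For $\nu$-almost every $\theta$, we have $\widetilde\Delta_\theta=\Delta_\theta$ at all rationals of $[0,1]$, hence on $[0,1]$. So $G|_{[a,b]}$ extends analytically to $\operatorname{Re}z>a-md/2$. Such pairs $\theta$ exist arbitrarily near $(x_-,x_+)$. Hence $G|_{(x_-,x_+)}$ has an analytic extension $\widetilde G$ to the half-plane
$$\operatorname{Re}z>x_--m(x_+-x_-)/2,$$
and to the whole plane if an endpoint is infinite. For almost every $\theta$, $\widetilde\Delta_\theta(u)=\widetilde G(a+ud)-G(a)$.

Let $f=\widetilde G'$. Differentiating in $u$ gives, for $j\ge0$ and $\operatorname{Re}u,\operatorname{Re}v>-m/2$,
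$$d^{\,j+1}f^{(j)}(a+ud)=(-1)^j\,\mathcal I(t^{j+1}e^{-ut}),\tag{4.4}$$
$$\int d^{\,2j+2}f^{(j)}(a+ud)\overline{f^{(j)}(a+vd)}\,d\nu=\frac{m\,(2j+2)!}{(m+u+\bar v)^{2j+3}}.\tag{4.5}$$
We now show that $x_+=\infty$ forces the exponential law, and that $x_+<\infty$ is impossible.

#### 4.2.2 Infinite Right Endpoint

Here $S=1-\widetilde G$ is entire. Translate so that $G(0)>G(-1)$. For $R\ge1$, the set $\{-1\le a\le0,\ b\ge R\}$ has $\nu$-measure $cS(R)^m$. It therefore contains a non-exceptional $\theta$ with $\Psi(\theta)\le CS(R)^{-m/2}$.

If $\operatorname{Re}z\ge-m(R-1)/2$, then $u=(z-a)/d$ satisfies $m+2\operatorname{Re}u\ge m/R$ and $|u|\le1+|z|$. By (4.3),
$$|S(z)|\le CR^{3/2}S(R)^{-m/2}(1+|z|)^3,\qquad\operatorname{Re}z\ge-m(R-1)/2.\tag{4.6}$$

Let $\lambda=\liminf_{R\to\infty}-R^{-1}\log S(R)\in[0,\infty]$, and take $\lambda'=0$ or $0<\lambda'<\lambda$. By (4.6) with $R=1$, the function $S(z)e^{\lambda'z}(1+z)^{-3}$ has exponential type in the right half-plane. It is bounded on the positive axis, and on the imaginary axis it is bounded by a constant $C_1$ independent of $\lambda'$.

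Apply the Phragmén–Lindelöf principle in each quadrant, and then in the half-plane. It shows that the function is bounded by $C_1$ throughout. Since $S(1)>0$, it follows that $\lambda<\infty$. Letting $\lambda'\to\lambda$, the function $H(z)=S(z)e^{\lambda z}$ satisfies $|H(z)|\le C_1|1+z|^3$ for $\operatorname{Re}z\ge0$.

Next choose $R_i\to\infty$ with $S(R_i)=e^{-\lambda R_i+o(R_i)}$, and put $x_i=m(R_i-1)/2$. By (4.6), $H(z)(1-z)^{-3}$ is bounded on the strip $-x_i\le\operatorname{Re}z\le0$. Its modulus is at most $C_1$ on the right edge. On the left edge it is at most $e^{o(x_i)}$, because $e^{-\lambda x_i}$ cancels the exponential growth of $S(R_i)^{-m/2}$. The three lines theorem, with $i\to\infty$, bounds it by $C_1$ on the whole left half-plane.

Thus $H$ is a polynomial, and $\lambda>0$ because $S(x)\to0$ as $x\to\infty$. Hence $f(z)=p(z)e^{-\lambda z}$ with $p$ a polynomial of the same degree as $H$. By (4.5),
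$$\int d^2\,|p(a+i\omega d)|^2e^{-2\lambda a}\,d\nu=2/m^2\qquad\text{for all real }\omega .$$
Letting $\omega\to\infty$, Fatou's lemma forces $p$ to be constant. So $1-G(x)=Ce^{-\lambda x}$ for $x>x_-$. As $G$ is continuous, $Y$ is a shifted exponential variable and $F$ is Pareto.

#### 4.2.3 Two Finite Endpoints

Rescale so that $x_-=0$ and $x_+=1$. Then $f$ is analytic for $\operatorname{Re}z>-m/2$, in particular at $0$ and $1$. So $\nu$ has a density
$$a^{p-1}(1-b)^{p'-1}\kappa(a,b),\qquad 0<a<b<1,$$
with integers $p,p'\ge1$, where $\kappa$ is continuous on $[0,1]^2$ and $\kappa(0,1)>0$. Put $N=p+p'$ and $y=(1+m/2)a+(m/2)(1-b)$. Then
$$a+ud=-m/2+y+(u+m/2)d.$$

We claim that on bounded parts of the sector $|\operatorname{Im}z|\le\operatorname{Re}z$, $z\ne0$,
$$|f(-m/2+z)|\le C|z|^{-(N+3)/2}.\tag{4.7}$$
It suffices to treat small $x=\operatorname{Re}z$. The set of $\theta$ with $y\le x/2$ has measure at least $cx^N$, and $d\ge1/2$ on it. For such $\theta$, solve $a+ud=-m/2+z$ for $u$. The disc of radius $x/4$ about the solution lies in
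$$K_x=\{u:\ \operatorname{Re}u+m/2\ge x/4,\ |u+m/2|\le4x\}.$$
By the mean value inequality, $|f(-m/2+z)|^2$ is at most $Cx^{-2}$ times the area integral of $|f(a+ud)|^2$ over $K_x$. Integrating over these $\theta$ and using (4.5) gives $x^N|f(-m/2+z)|^2\le Cx^{-3}$, which is (4.7).

By Montel's theorem, the functions $\eta^{(N+3)/2}f(-m/2+\eta z)$ converge in the open sector, along a sequence $\eta\to0$, to an analytic function $f_0$.

In (4.5) take $j=0$, $u=-m/2+\eta\zeta$ and $v=-m/2+\eta\zeta'$, with $\zeta,\zeta'>0$. Substitute $a=\eta a'$ and $1-b=\eta b'$, and multiply by $\eta^3$. Since $y\ge m(1-d)/2$, we have $y/\eta+\zeta d\ge c(1+a'+b')$, and likewise for $\zeta'$. By (4.7), the integrand is dominated by the integrable function
$$Ca'^{\,p-1}b'^{\,p'-1}(1+a'+b')^{-N-3}.$$
In the limit, for a constant $c>0$ not depending on $\zeta,\zeta'$,
$$c\int_0^\infty y^{N-1}f_0(y+\zeta)f_0(y+\zeta')\,dy=(\zeta+\zeta')^{-3}.$$

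Replace $(\zeta,\zeta')$ by $(\zeta+s,\zeta'+s)$. The integral becomes $\int_s^\infty(y-s)^{N-1}f_0(y+\zeta)f_0(y+\zeta')\,dy$. Differentiating $N$ times at $s=0$ yields
$$f_0(\zeta)f_0(\zeta')=c'(\zeta+\zeta')^{-N-3},\qquad c'>0.$$
Then $(f_0(1)f_0(2))^2=f_0(1)^2f_0(2)^2$ reads $9^{-N-3}=8^{-N-3}$, a contradiction.

#### 4.2.4 Finite Right and Infinite Left Endpoint

Take $x_+=0$. Again $f$ is entire. Let $N=2j+2$. Define a probability $P_j$ on triples $(u,a,b)$, $0<u<1$, with density proportional to
$$u^{N-1}d^Nf^{(j)}(x)^2,\qquad x:=a+ud,$$
with respect to $du\otimes\nu$. We establish three facts as $j\to\infty$.

*First, $N(1-u)$ is tight.* By (4.5), the density of $u$ is proportional to $u^{N-1}(m+2u)^{-N-1}$. Its logarithmic derivative on $(0,1)$ is at least $(N-5)/3$.

*Second, $|x|/(b-x)$ is tight.* In the variables $(x,a,b)$, the density with respect to $dx\otimes\nu$ is proportional to $(x-a)^{N-1}f^{(j)}(x)^2\mathbf 1\{a<x<b\}$. Hence, with $S=1-G$,
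$$P_j\big(b-x>\eta|x|\ \big|\ a,x\big)=\Big(\frac{S((1-\eta)x)}{S(x)}\Big)^m .$$
The function $S$ is positive and continuous on $(-\infty,0)$, tends to $1$ at $-\infty$, and extends analytically to $0$ with a zero of finite order. So the right side tends to $1$ as $\eta\to0$, uniformly in $x<0$.

Since $b-x=(1-u)d$, these two facts show that $\zeta_0:=N|x|/d$ is tight.

*Third,* consider the random entire function
$$\Phi(\zeta)=\frac{f^{(j)}(x+\zeta d/N)}{f^{(j)}(x)}-e^{-\zeta/(m+2u)}.$$
Let $\Gamma$ have the Gamma$(N+1,1)$ law. By (4.4) and the isometry,
$$E_{P_j}\big[|\Phi(\zeta)|^2\mid u\big]\le\mathbb E\Big|e^{-\zeta\Gamma/(N(m+2u))}-e^{-\zeta/(m+2u)}\Big|^2\longrightarrow0,$$
uniformly in $u\in(0,1)$ and in $\zeta$ in compact subsets of $\mathbb C$. Integrate over discs and use Cauchy's estimates. It follows that $\Phi$ and $\Phi'$ tend to $0$ locally uniformly, in $P_j$-probability.

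Evaluate at $\zeta_0$, where $x+\zeta_0d/N=0$. With probability tending to one,
$$f^{(j)}(0)/f^{(j)}(x)>0\qquad\text{and}\qquad f^{(j+1)}(0)/f^{(j)}(x)<0 .$$
Therefore $f^{(j)}(0)f^{(j+1)}(0)<0$ for all large $j$. The Taylor coefficients of the entire function $f(-z)$ are then eventually nonzero and of one sign. This gives $|f(-z)|\to\infty$ as $z\to+\infty$, which is impossible for a probability density on $(-\infty,0)$. Theorem 2.1 follows. ∎

### 4.3 Proofs for Section 3

#### 4.3.1 Worst-Case Type I Error

**Proof of Theorem 3.1.** Let $A<\infty$ for now, so that $\varepsilon_n=O(k^{-2})$. Put $\lambda=AB/(\xi(\rho+2))$. Steps 1–3 apply to an arbitrary sequence of distributions in the class.

*Step 1: the top ranks.* Fix an integer $J$. By (4.1), $V_j-e^{-E_{j+1}}\to0$ in probability for $j<J$. Up to an event of vanishing probability, a rejection at some $j<J$ is therefore the event
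$$R_J=\{e^{-E_{j+1}}\notin(\alpha_j/2,1-\alpha_j/2)\text{ for some }j<J\}.$$
This event is independent of $(s_{J+1},\dots,s_n)$. Its probability tends to $q$ as $n\to\infty$ and then $J\to\infty$.

*Step 2: close pairs.* Call $s,s'$ *close* if both exceed $s_*-k^{-1/4}$ and $|\varphi(s)-\varphi(s')|\le k^{-3}$. By (3.1), $|\varphi(s)-\xi s|\le(B+o(1))e^{-\rho s}$ in this range. So the points close to $s$ form an interval, containing $s$, of length at most
$$h(s)=(2B/\xi+o(1))e^{-\rho s}+2k^{-3}/\xi .$$
The expected number of close pairs is thus at most
$$(1+o(1))\frac{n^2}{2}\int_{s_*-k^{-1/4}}^\infty e^{-2s}h(s)\,ds=\lambda+o(1).\tag{4.8}$$
Also $n^3\mathbb E\pi^2=O(k^3\cdot k^{-4})\to0$. By Lemma 4.3, there is no close pair with probability at least $e^{-\lambda}-o(1)$.

*Step 3: other rejections come from close pairs.* Each sum $E_{j+2}+\dots+E_k$ is at least $E_k$, and $k\varepsilon_n\to0$. By (4.1), with probability tending to one, all sums $Z_{j+2}+\dots+Z_k$ are within a factor $2$ of $\xi(E_{j+2}+\dots+E_k)$. By Lemma 4.1, a rejection at some $j\ge J$ with $j+1$ not short has probability at most $3\sum_{j\ge J}\alpha_j^{1/4}+o(1)$. By (4.2), this is small for large $J$.

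A short index $i\le\sqrt k$ exists with probability $O(k\varepsilon_n)\to0$. For a short index $j+1>\sqrt k$ we have $Z_{j+1}=O(1/k)$. By the strong law and the comparison of sums just made, the averages $\widehat\xi_{j+1,k}$ are bounded away from $0$ and $\infty$ in probability, uniformly in $j$. Hence, with probability tending to one, all such $j$ satisfy
$$\frac{Z_{j+1}}{2\widehat\xi_{j+1,k}}\le-\log V_j\le\frac{Z_{j+1}}{\widehat\xi_{j+1,k}}<\log 2 .$$
Rejection then requires $V_j\ge1-\alpha_j/2$, so that $Z_{j+1}\le2\alpha_j\widehat\xi_{j+1,k}=O_{\mathbb P}(\beta^{-\sqrt k})$. Outside an event of vanishing probability, this makes $s_{j+1},s_{j+2}$ a close pair.

Using the independence in Step 1 and letting $J\to\infty$, we obtain
$$\liminf\mathbb P(\widehat k_0=0)\ge(1-q)e^{-\lambda}.$$

*Step 4: attainment.* For $A=0$, the Pareto law attains the limit. Otherwise fix $B'<B$. Partition $(s_*-1,\infty)$ into consecutive cells $(\sigma,\ \sigma+2B'e^{-\rho\sigma}/\xi]$. On each cell let $\varphi$ equal $\xi$ times the midpoint, and let $\varphi(s)=\xi s$ elsewhere. This obeys (3.1) for large $n$.

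Count the pairs of points above $s_*+k^{-1/4}$ that share a cell. As in (4.8), their expected number tends to $\lambda'=\lambda B'/B$. By Lemma 4.3, such a pair exists with probability tending to $1-e^{-\lambda'}$.

With probability tending to one, $s_{k+1}<s_*+k^{-1/4}$ and, by (4.1), all of $Z_1,\dots,Z_J,Z_k$ are positive. Such a pair then lies among $s_{J+1},\dots,s_k$ and makes some $Z_i$ vanish.

Apply Lemma 4.2 with $M=k$, taking $\eta=\eta_n$ so small that the exceptional probability is at most $1/n$. Combining with the independent event $R_J$ and letting $J\to\infty$ gives
$$\liminf\ \sup_F\mathbb P_F(\widehat k_0>0)\ge1-(1-q)e^{-\lambda'}.$$
Now let $B'\uparrow B$.

For $A=\infty$, use the same construction with $B'=K/(k^2\varepsilon_n)$. Then (4.1) holds with $K/k^2$ in place of $\varepsilon_n$, and $\lambda'=K/(\xi(\rho+2))$. Let $K\to\infty$. ∎

#### 4.3.2 The Smooth Example

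**Proof of Theorem 3.3.** Define cells $[\sigma_i,\sigma_{i+1}]$ by $\sigma_0=0$ and $\sigma_{i+1}=\sigma_i+e^{-\rho\sigma_i}/(1+\sigma_i)$. Choose a $C^\infty$ function $\tau$ with $\tau'>0$ and $\tau(\sigma_i)=\sigma_i$, which increases by at most $\exp(-\exp(e^{\sigma_i}))$ on the first half of the $i$th cell. Set
$$\varphi(s)=\xi\tau(s)-e^{-\rho\tau(s)}.$$
As $\varphi$ is smooth with $\varphi'>0$, the density is smooth and positive. Since $\tau(s)-s=o(e^{-\rho s})$, we have $\log L(t)=-t^{-\rho}(1+o(1))$. This gives (3.2) with $c=\rho$.

The assumption on $k$ means $n/k\asymp k^{\delta/\rho}$. Fix $\eta\in(0,1)$. The interval $[s_*+\eta,s_*+2\eta]$ contains $M=O(k^\delta\log k)$ cells. With probability tending to one, the first halves of these cells contain $N\ge ck$ sample points.

Given $N$, these points are i.i.d. By Maclaurin's inequality, the chance that they occupy distinct cells is largest for equally likely cells. It is therefore at most $\exp(-N(N-1)/(2M))$, which tends to $0$ because $\delta<2$.

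So, with probability tending to one, some $s_i$ and $s_{i+1}$ share such a half-cell, with $e^{-3\eta}k\le i<k$, and
$$Z_i\le(\xi+\rho)\,k\exp(-e^{n/k}),\qquad Z_{i+1}+\dots+Z_k\ge\varphi(s_{i+1})-\varphi(s_{k+1})\ge\xi\eta/2 .$$
Hence
$$1-V_{i-1}\le k(1-T_{i-1,k})\le Ck^2\exp(-e^{n/k}).$$
Since $e^{n/k}/k\to\infty$, (4.2) shows that this is eventually below $\alpha_{i-1}/2$. Thus $\widehat k_0\ge e^{-3\eta}k$ with probability tending to one, and $\eta$ was arbitrary. ∎

#### 4.3.3 Rate of the Adaptive Estimator

**Proof of Theorem 3.4(i).** We force the test to stop within $M\le Cr_n^{-2}$ steps, and apply Le Cam's two-point argument to the $M$ spacings it can then use.

Let $h=c_0\min(\varepsilon_n,1/k)$ and $M_0=\lceil K/(kh)\rceil$, for a small constant $c_0$ and a large constant $K$. Put $M=M_0$ if $M_0\le k/2$, and $M=k$ otherwise. In both cases $M\le Cr_n^{-2}$.

Consider the two indices $\xi_1$ and $\xi'=\xi_1(1+\gamma/\sqrt M)$, where $0<\gamma\le1/5$ and $\xi_1(1+\gamma)\le\xi_2$. By Pinsker's inequality, the laws of $(\xi E_i)_{k-M<i\le k}$ for $\xi=\xi_1$ and $\xi=\xi'$ are within $1/10$ in total variation. If $M=k$, the estimator is a function of this vector for Pareto data, and the two-point inequality proves the claim.

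Suppose $M\le k/2$. For $\xi\in\{\xi_1,\xi'\}$ and $\vartheta\in[0,h)$, take the smallest interval containing $[s_*-1,s_*+1]$ whose endpoints $s$ satisfy $\xi s\in\vartheta+h\mathbb Z$. On that interval let $\varphi(s)$ be $\xi s$ rounded up to the lattice $\vartheta+h\mathbb Z$, and elsewhere let $\varphi(s)=\xi s$. For small $c_0$ this obeys (3.1).

Draw $\vartheta$ uniformly and independently of the sample. With probability tending to one, $s_{k-M+1},\dots,s_{k+1}$ all lie in the interval. The position of $\xi s_{k+1}$ relative to the lattice is uniform and independent of the $E_i$. On the event just described, the vector
$$\mathbf Z=(Z_i)_{k-M<i\le k},$$
computed from the function $\varphi_\eta$ of Lemma 4.2, is a function of this position and of $(\xi E_i)_{k-M<i\le k}$. The function is the same for both indices. So, for every $\eta$, the two laws of $\mathbf Z$ are within $1/10+o(1)$ in total variation.

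We next check the hypothesis of Lemma 4.2 for $\varphi$.

- We have $Z_k>0$ when $\xi E_k/k>h$. This fails with probability at most $c_0/\xi_1$.
- Some $i\in(k-M,k]$ has $\xi E_i/i\le h/100$, except with probability at most $\exp(-Mkh/(200\xi_2))\le e^{-K/(200\xi_2)}$.
- Given the $E_i$, the first such gap contains a lattice point with probability at most $1/100$. If it contains none, then $Z_i=0$.

Choose $c_0$ and $K$ so that the hypothesis holds with probability at least $0.97-o(1)$. Then choose $\eta=\eta_n$ so small that, under both indices and for large $n$, a rejection at some $j\ge k-M$ has probability at least $0.95$.

On that event, $\widehat\xi_{\widehat k_0,k}$ equals a fixed function of $\mathbf Z$. The two probabilities of an error of at least $(\xi'-\xi_1)/2$ therefore sum to at least $1-0.1-2(0.05)-o(1)$. Hence one of them exceeds $1/3$ for some $\vartheta$. Since $\xi'-\xi_1\ge2c\,r_n$, this proves (i). ∎

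**Proof of Theorem 3.4(ii).** For large $n$ we have $r_n^{-2}=\min\{k,1/(k\varepsilon_n)\}$, which tends to infinity. Fix $\eta\in(0,1/4)$ and put $M=\lceil\eta r_n^{-2}\rceil$.

The probability of a short index in $(k-M,k]$ is at most $CMk\varepsilon_n\le C\eta+o(1)$. If there is none, the ratios with $j\ge k-M$ are within the factor required in Lemma 4.1. By that lemma and (4.2), uniformly over $\mathcal D$,
$$\mathbb P_F(\widehat k_0>k-M)\le C\eta+3\sum_{j\ge k/2}\alpha_j^{1/4}+o(1)=C\eta+o(1).$$
When $\widehat k_0\le k-M$, (4.1) gives
$$|\widehat\xi_{\widehat k_0,k}-\xi|\le\xi_2\max_{M\le r\le k}\Big|\frac{E_{k-r+1}+\dots+E_k}{r}-1\Big|+\frac{C_0k\varepsilon_n}{M}.$$
The averages form a reverse martingale, so by Doob's inequality the maximum has second moment at most $4/M$. The right side is thus $O_{\mathbb P}(\eta^{-1/2}r_n)$, uniformly in $F$. As $\eta$ was arbitrary, (ii) follows. ∎
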